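# Frozen Indices Need a Fixed Instance: Worst-Case Regret and Horizon Knowledge in Local Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous local index algorithm scores each arm of a stochastic bandit from that arm's own rewards, and leaves the score frozen until the arm is pulled again. Gore and Kalyanakrishnan (2026) showed that such algorithms cannot have polylogarithmic regret, but can have regret $T^{o(1)}$. Their guarantee assumes that the instance stays fixed as the horizon $T$ grows. We remove this assumption and find the exact condition that replaces it: a non-decreasing function bounds the worst-case regret of some such algorithm, up to a constant, if and only if it satisfies one explicit inequality. With no knowledge of the horizon, the best worst-case rate is almost linear, even for two Bernoulli arms. It equals $T/\Lambda(T)$, where $\Lambda(T)=\log T\cdot\log\log T\cdot\log\log\log T\cdots$, and its optimal coefficient for $K$ arms is asymptotic to $\frac12\log K$. Under a uniform prior, the best Bayes rate is $T/\Lambda(T)^3$. If the horizon is known to lie in $[H_0,H_1]$, the optimal regret exceeds $\sqrt T$ by a factor of order $\sqrt{1+\log(H_1/H_0)}$.

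## 1 Introduction

In a stochastic multi-armed bandit (Thompson, 1933; Robbins, 1952), a learner repeatedly pulls one of several arms and collects a random reward. Its loss against the best arm, the regret, is studied in two ways. One can fix the instance and let the horizon grow, or ask for a bound valid on all instances at once. The standard algorithms do well by both measures. This paper concerns a natural class of algorithms for which the first measure gives $T^{o(1)}$ and the second gives $T^{1-o(1)}$.

**The Bandit Instance.** Fix $K\ge2$ arms, labelled $1,\dots,K$. An instance $\nu$ gives each arm $a$ a reward distribution on $[0,1]$ with mean $\mu_a$. We write $a^*$ for an optimal arm, $\mu^*$ for its mean, and $\Delta_a=\mu^*-\mu_a$. The successive rewards of arm $a$ form an i.i.d. tape $X_{a,1},X_{a,2},\dots$, whose first $n$ entries have average $\hat\mu_{a,n}$.

**The Algorithm.** An algorithm pulls one arm per round. If $N_a(T)$ counts the pulls of $a$ in the first $T$ rounds, the regret and the *worst-case regret* are

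$$R_T(\nu)=\sum_a\Delta_a\,\mathbb E[N_a(T)],\qquad W_T=\sup_\nu R_T(\nu).$$

The *Bayes regret* $B_T$ is the average of $R_T(\nu)$ over Bernoulli instances with independent uniform means. All three are non-decreasing in $T$. An algorithm is *uniformly good* if $R_T(\nu)=o(T^\alpha)$ for every fixed $\nu$ and every $\alpha>0$.

For unrestricted algorithms the optimal order of $W_T$ is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009), and it can be attained without knowing $T$ (Degenne and Perchet, 2016). Thompson Sampling is within a factor $\sqrt{\log T}$ of this on Bernoulli arms (Agrawal and Goyal, 2013). It scores each arm from that arm's rewards alone, but it redraws every score in every round.

Gore and Kalyanakrishnan (2026) asked what happens when the scores of idle arms are not redrawn. They ruled out polylogarithmic regret, and constructed algorithms with regret of order at most $\exp((\log T)^\gamma)$, where $\gamma<1$ depends on the instance. This suggests that the restriction has a mild price. We show that this conclusion depends entirely on holding the instance fixed.

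### 1.1 The Algorithm Class

We use the class of Gore and Kalyanakrishnan. Besides its rewards, each arm $a$ has a tape $U_{a,0},U_{a,1},\dots$ of i.i.d. uniform variables. All tapes are independent.

**Definition 1 (Asynchronous Local Index Algorithms, $\mathcal L_{\rm Async}$).** An algorithm in $\mathcal L_{\rm Async}$ consists of a measurable function $f$ with values in $[-\infty,\infty]$, and a rule $g$ that picks one element from each non-empty set of labels. After $n$ pulls, arm $a$ has the index

$$M_a(n)=f\big(a,\ n,\ X_{a,1},\dots,X_{a,n},\ U_{a,n}\big).$$

In round $t+1$ the algorithm pulls $g\big(\arg\max_a M_a(N_a(t))\big)$.

We let $f$ depend on $K$, and we assume no consistency of $g$ across sets. Our lower bounds use only Bernoulli instances. Our upper bounds use deterministic indices that ignore the label, and hold for every $g$.

### 1.2 Our Results

**One inequality decides which worst-case bounds are achievable.** Let $\phi$ be any positive non-decreasing function. Some algorithm in $\mathcal L_{\rm Async}$ has $W_T=O(\phi(T))$ if and only if there is $c\in(0,1]$ such that, for all $1\le n\le T$,

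$$\sum_{s=n+1}^{T}\frac{\phi(s)}{s^2}\ \ge\ c\,\min\left\{1,\ \sqrt{\frac1n\log^+\frac{cT}{\phi(T)\sqrt n}}\right\}.\tag{$\star$}$$

Here $\log^+x=\max\{0,\log x\}$. Necessity is Theorem 5 and sufficiency is Theorem 8.

**Regret $O(\sqrt T)$ requires knowing the horizon up to a constant factor.** If $f$ may be tuned to a window $[H_0,H_1]$ of horizons, the best achievable value of $\max_{T\in[H_0,H_1]}W_T/\sqrt T$ has order $\sqrt{1+\log(H_1/H_0)}$ (Corollary 9).

**With no horizon, the optimal rate is almost linear.** Let $\Lambda(T)$ be the product of all iterated logarithms of $T$ that exceed $1$. Then $W_T=O(T/\Lambda(T))$ is achievable and $W_T=o(T/\Lambda(T))$ is not. As $K\to\infty$, the best coefficient is asymptotic to $\frac12\log K$. Among uniformly good algorithms it is asymptotic to $\log K$ (Theorem 11).

**A random instance helps little.** The Bayes regret can be $O(T/\Lambda(T)^3)$, but not $o(T/\Lambda(T)^3)$ (Theorem 13).

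**A Unified View.** Fix a threshold, and count the pulls an arm takes before its index falls below it. Suppose an arm of mean $\mu$ takes $m$ pulls. An arm whose mean is lower by about $\phi(m)/m$ must then take at most $m/2$, or the two together cause too much regret. Repeating this step, an arm whose mean is lower by about the left side of $(\star)$ takes only $n$ pulls. The right side of $(\star)$ is the amount by which $n$ samples can plausibly underestimate a mean. If it is the larger of the two, an optimal arm is abandoned too often.

## 2 Related Work

The closest work is Gore and Kalyanakrishnan (2026). They introduce $\mathcal L_{\rm Async}$ and show, by embedding a two-armed instance in a three-armed one, that its regret rates compose. Our lower bounds build on this idea of composition. We apply it along a chain of means whose length grows with $T$ and whose gaps shrink with $T$, in a form in which failure probabilities do not accumulate. The argument stays within one value of $K$, which may be $2$, and needs no regularity of the rate. Our upper bounds use additive variants of their index $-(1-\hat\mu)\psi(n)$. Their results concern fixed instances. We know of no earlier worst-case lower bound for the class beyond the general $\Omega(\sqrt{KT})$.

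Frozen indices originate with Gittins (1979). It is classical in that theory to describe an index policy through the running minima of its indices (Mandelbaum, 1986; Weber, 1992), and inequality (1) below is of this kind. Finite-horizon Gittins indices have good regret, but read the remaining time (Lattimore, 2016). With a known horizon and a suitably regular prior, the optimal Bayes regret has order $(\log T)^2$ (Lai, 1987).

MOSS (Audibert and Bubeck, 2009) belongs to $\mathcal L_{\rm Async}$ once its horizon is fixed, and covers the case $H_0=H_1$ of Corollary 9. We control underestimation of the optimal arm as in its analysis (Lattimore and Szepesvári, 2020, Chapter 9). Our lower bounds end with a change of measure in the style of Lai and Robbins (1985); in Theorem 5 we use the form given by Garivier, Ménard and Stoltz (2019). The function $\Psi$ of Section 4 is, up to an additive constant, the generalized logarithm of Clenshaw and Olver (1984).

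## 3 Worst-Case Regret of Asynchronous Local Algorithms

The number of pulls an arm takes to cross a threshold depends on that arm alone. It can therefore be compared across many instances. Section 3.1 relates these numbers to regret, Section 3.2 derives $(\star)$, and Section 3.3 applies it to partial knowledge of the horizon.

### 3.1 Drop Times

Fix an algorithm in $\mathcal L_{\rm Async}$ and a threshold $\theta\in[-\infty,\infty]$. The weak and strict *drop times* of arm $a$ are

$$\tau_a=\min\{n\ge0: M_a(n)\le\theta\},\qquad \sigma_a=\min\{n\ge0:M_a(n)<\theta\},$$

with $\min\emptyset=\infty$. Drop times of different arms are independent. We write $\mathbb P_\mu$ for the law of one arm's tapes when its rewards are Bernoulli with mean $\mu$.

**Lemma 2 (Drop Times Force Pulls).** For every arm $a$ and time $t$,

$$t-N_a(t)\ \ge\ \min\Big\{t-\sigma_a,\ \sum_{b\ne a}\sigma_b\Big\}.\tag1$$

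Moreover, there is a label $\chi\in\{1,2\}$, determined by the tapes of arms $3,\dots,K$ alone, such that with $\chi'=3-\chi$,

$$t-N_{\chi'}(t)\ \ge\ \min\{t-\tau_{\chi'},\ \sigma_\chi\}.\tag2$$

*Proof.* If $N_a(t)\le\sigma_a$, then (1) is clear. Otherwise consider the round in which $a$ receives pull number $\sigma_a+1$. Its index is maximal and below $\theta$, so every index is below $\theta$. Every arm $b$ has therefore been pulled at least $\sigma_b$ times, which gives (1).

For (2), let $\Omega=\{1,2\}\cup\{b\ge3:\tau_b<\sigma_b\}$. List its elements as $z_1=g(\Omega)$, $z_2=g(\Omega\setminus\{z_1\})$, and so on. Let $\chi$ be whichever of $1,2$ is listed first. It suffices to show that $N_{\chi'}(t)>\tau_{\chi'}$ implies $N_\chi(t)\ge\sigma_\chi$.

Assume $N_{\chi'}(t)>\tau_{\chi'}$, and consider the first round in which some arm $b$ receives pull number $\tau_b+1$. At the start of that round every index is at most $\theta$, so every arm $b$ has exactly $\tau_b$ pulls.

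**Case 1: $\tau_\chi=\sigma_\chi$ or $\tau_{\chi'}=\sigma_{\chi'}$.** In the first situation $\chi$ already has $\sigma_\chi$ pulls. In the second, the proof of (1) applies with $a=\chi'$.

**Case 2: both inequalities $\tau_1\le\sigma_1$ and $\tau_2\le\sigma_2$ are strict.** The maximal index in that round is $\theta$, and the tied set is $\Omega$. So $z_1$ is pulled. It keeps being pulled until it has $\sigma_{z_1}$ pulls: above $\theta$ it is the only maximizer, and at $\theta$ the tied set is again $\Omega$. The same then happens to $z_2$, and so on. Hence $\chi$ reaches $\sigma_\chi$ pulls before $\chi'$ is pulled again. ∎

**Corollary 3.** Let $\nu$ be a Bernoulli instance in which every arm other than $a$ has mean at most $\mu_a-\Delta$, where $\Delta\ge0$. For integers $m,n\ge1$ and $b\ne a$,

$$R_{m+n}(\nu)\ \ge\ \Delta\, n\ \mathbb P_{\mu_a}(\sigma_a\le m)\ \mathbb P_{\mu_b}(\sigma_b>n).\tag3$$

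If $\{a,b\}=\{1,2\}$, then also

$$R_{m+n}(\nu)\ \ge\ \Delta\, n\ \mathbb P_{\mu_a}(\tau_a\le m)\ \mathbb P_{\mu_b}(\sigma_b>n)\ \mathbb P(\chi=b).\tag4$$

*Proof.* With $t=m+n$ we have $R_t(\nu)\ge\Delta\,\mathbb E[t-N_a(t)]$. The events in each product are independent, and on their intersection Lemma 2 gives $t-N_a(t)\ge n$. ∎

**Choosing the threshold.** Let $m\ge1$, and let $Q$ be a distribution on $[0,1]$. Write $\mathbb P_Q=\int\mathbb P_\mu\,Q(d\mu)$. For $a=1,2$, take a median of $\min_{n\le m}M_a(n)$ under $\mathbb P_Q$. Let $\theta$ be the larger median, and let $a_0$ be a label attaining it. Then

$$\mathbb P_Q(\tau_1\le m)\ge\tfrac12,\qquad\mathbb P_Q(\tau_2\le m)\ge\tfrac12,\qquad\mathbb P_Q(\sigma_{a_0}>m)\ge\tfrac12.\tag5$$

We say that $\theta$ is *anchored at* $(Q,m)$, or at $(x,m)$ when $Q$ is the point mass at $x$.

### 3.2 Achievable Regret Curves

Let $\phi$ be positive and non-decreasing, and put $\Phi(n,T)=\sum_{s=n+1}^T\phi(s)/s^2$. For $n\ge1$, monotonicity gives

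$$\Phi(n,2n)\ge\frac{\phi(n+1)}{4n}\ge\frac{\phi(n)}{4n},\qquad\Phi(n,T)\le\frac{\phi(T)}n.\tag6$$

**Definition 4 (Admissibility).** For $c\in(0,1]$, we call $\phi$ *$c$-admissible at $T$* if $(\star)$ holds for every $n\in\{1,\dots,T\}$.

Admissibility is preserved when $c$ decreases. Taking $n=T$ shows that it implies $\phi(T)\ge c\sqrt T$.

To prove necessity, we pass the statement "this arm drops early with probability at least one half" from one mean to a slightly lower one. The product form of (3) lets each step recover the same probability one half, so the chain can be arbitrarily long.

**Theorem 5 (Necessity).** If an algorithm in $\mathcal L_{\rm Async}$ has $W_s\le\phi(s)$ for all $s\le T$, then $\phi$ is $2^{-13}$-admissible at $T$.

*Proof.* Suppose first that $4n\le T$ and that $G:=128\,\Phi(n,T)\le\frac12$. We show that

$$\phi(T)\ \ge\ 2^{-10}\,\frac T{\sqrt n}\,e^{-22nG^2}.\tag7$$

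**1. The chain.** Let $k\ge0$ be the largest integer with $2^{k+2}n\le T$. For $0\le i\le k$ put

$$m_i=2^{k-i}n,\qquad d_i=8\,\phi(2m_i)/m_i.$$

Then $m_0>T/8$ and $m_k=n$. By (6), $d_i\le64\,\Phi(2m_i,4m_i)$. The intervals $(2m_i,4m_i]$ are disjoint and lie in $(n,T]$, so $d_0+\sum_{i=0}^kd_i\le G$.

Anchor $\theta$ at $(\frac12,m_0)$. Call a triple $(a,\mu,m)$ *early* if $\mathbb P_\mu(\sigma_a\le m)\ge\frac12$.

Give arms $3,\dots,K$ the mean $\frac12-d_0$, and choose $b\in\{1,2\}$ with $\mathbb P(\chi=b)\ge\frac12$. Give $b$ the mean $\frac12-d_0$ and arm $3-b$ the mean $\frac12$. By (4) and (5),

$$\phi(2m_0)\ \ge\ \tfrac14\,d_0m_0\ \mathbb P_{1/2-d_0}(\sigma_b>m_0).$$

Hence $(b,\frac12-d_0,m_0)$ is early.

Next let $(a,\mu,m_i)$ be early, let $b\ne a$, and let $m'$ be an integer in $[m_i/2,m_i]$. Give $a$ the mean $\mu$ and all other arms the mean $\mu-d_i$. By (3),

$$\phi(2m_i)\ \ge\ \tfrac14\,d_im_i\ \mathbb P_{\mu-d_i}(\sigma_b>m').$$

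Hence $(b,\mu-d_i,m')$ is early. Apply this with $m'=m_{i+1}$ for $i=0,\dots,k-1$. If the resulting label is $a_0$, apply it once more with $i=k$ and $m'=n$. The mean falls by at most $G\le\frac12$ in total, so all the instances used are valid. We obtain $b\ne a_0$ and $z\in[\frac12-G,\frac12]$ with

$$p:=\mathbb P_z(\sigma_b\le n)\ge\tfrac12.$$

**2. Change of measure.** Put $\delta=1/(4\sqrt n)$, $y=\frac12+\delta$ and $p'=\mathbb P_y(\sigma_b\le n)$. The event $\{\sigma_b\le n\}$ depends only on the first $n$ rewards of $b$ and on its uniform variables. With $\mathrm{kl}$ the Bernoulli relative entropy, the data-processing inequality gives

$$p\log\frac1{p'}-\log2\ \le\ \mathrm{kl}(p,p')\ \le\ n\,\mathrm{kl}(z,y)\ \le\ \frac{n(y-z)^2}{y(1-y)}\ \le\ \frac{32}3\Big(nG^2+\frac1{16}\Big).$$

Thus $p'\ge\frac1{16}e^{-22nG^2}$. Now give $b$ the mean $y$ and all other arms the mean $\frac12$. By (3) and (5),

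$$\phi(T)\ \ge\ W_{n+m_0}\ \ge\ \delta\,m_0\,p'\ \mathbb P_{1/2}(\sigma_{a_0}>m_0)\ \ge\ \frac{T\,p'}{64\sqrt n}.$$

This proves (7).

**3. Conclusion.** Let $4n\le T$. If $G>\frac12$, then $\Phi(n,T)>2^{-8}$. Otherwise (7) applies, and $128\sqrt{22}<2^{10}$. In both cases $(\star)$ holds with $c=2^{-10}$.

For $4n>T$ it suffices to show that $\phi(T)\ge2^{-12}\sqrt T$, since the right side of $(\star)$ then vanishes for $c=2^{-13}$. Some arm is pulled in round one with probability at most $\frac12$, so $W_1\ge\frac12$. This settles $T<4$. If $T\ge4$ and $\phi(T)<2^{-12}\sqrt T$, consider instead $n=\lfloor T/4\rfloor\ge T/8$. By (6), $G\le1/(4\sqrt T)$. Then (7) gives $\phi(T)\ge2^{-9}e^{-1}\sqrt T$, a contradiction. ∎

The converse needs only an empirical mean minus a penalty for the number of pulls.

**Definition 6 (Penalized Index).** For a non-decreasing function $h$, the *$h$-penalized index* is $M_a(0)=\infty$ and $M_a(n)=\hat\mu_{a,n}-h(n)$ for $n\ge1$.

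We use the maximal form of Hoeffding's inequality. For an arm of mean $\mu$, a real $n\ge1$ and $u,w\ge0$,

$$\mathbb P(\exists k\ge n:\ \mu-\hat\mu_k\ge u)\le e^{-2nu^2},\qquad \mathbb E\sup_{k\ge n}(\mu-\hat\mu_k-w)^+\le\frac{e^{-2nw^2}}{\sqrt n}.\tag8$$

The first bound is Ville's inequality for the supermartingale $\exp(4uk(\mu-\hat\mu_k)-2u^2k)$, and it also holds for upward deviations. The second follows by integration.

**Lemma 7 (Regret of a Penalized Index).** Run the $h$-penalized index for $T$ rounds. Put $n_b=N_b(T)-1$ and

$$D=\max_{1\le k\le T}\big(\mu^*-\hat\mu_{a^*,k}-h(T)+h(k)\big)^+.$$

Every arm $b\ne a^*$ with $n_b\ge1$ satisfies

$$\Delta_b\ \le\ D+(\hat\mu_{b,n_b}-\mu_b)+h(T)-h(n_b).\tag9$$

Consequently,

$$R_T(\nu)\ \le\ 2K+T\,\mathbb E[D]+\mathbb E\sum_{b\ne a^*:\ n_b\ge1}n_b\big(h(T)-h(n_b)\big).\tag{10}$$

*Proof.* The index of $a^*$ is at least $\mu^*-D-h(T)$ throughout. At the last pull of $b$, the index $\hat\mu_{b,n_b}-h(n_b)$ is maximal. This gives (9).

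Let $S_b=\sum_{i\le N_b(T)}(X_{b,i}-\mu_b)$. It is the value at time $T$ of a martingale started at $0$, so $\mathbb E[S_b]=0$. Multiplying (9) by $n_b$ and accounting for the last pull gives

$$N_b(T)\Delta_b\le2+S_b+n_bD+n_b\big(h(T)-h(n_b)\big).$$

If $N_b(T)\le1$, then $N_b(T)\Delta_b\le2+S_b$ trivially. Sum over $b\ne a^*$ and take expectations. ∎

**Theorem 8 (Sufficiency).** Let $c\in(0,1]$ and $h(n)=(2/c)\,\Phi(0,n)$. At every $T$ at which $\phi$ is $c$-admissible, the $h$-penalized index satisfies

$$W_T\le 8K\,\phi(T)/c.$$

*Proof.* We bound the three terms of (10). The first is at most $2K\phi(T)/c$, because $\phi(T)\ge c$. By (6), so is the third.

For the second, put $\varepsilon=\phi(T)/(cT)$ and $w_k=\sqrt{(2/k)\log^+(1/(\varepsilon^2k))}$, which is non-increasing in $k$. By $(\star)$, $h(T)-h(k)\ge\min\{2,w_k\}$. Since rewards lie in $[0,1]$, it follows that $D\le\sup_k(\mu^*-\hat\mu_{a^*,k}-w_k)^+$. Split the values of $k$ into blocks $[n,2n)$ with $n=1,2,4,\dots$, and apply (8) with $w=w_{2n}$:

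$$\mathbb E[D]\ \le\sum_{n=1,2,4,\dots}\frac{\min\{1,(2\varepsilon^2n)^2\}}{\sqrt n}\ \le\ \sqrt2\,\varepsilon\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-3/2}}\Big)\ \le\ 8\varepsilon.$$

The two geometric series come from $n\ge1/(2\varepsilon^2)$ and $n<1/(2\varepsilon^2)$. In total, $W_T\le(4K+8)\phi(T)/c\le8K\phi(T)/c$. ∎

If $W_T\le C\phi(T)$ for all $T$, with $C\ge1$, then Theorem 5 applied to $C\phi$ shows that $\phi$ is $(2^{-13}/C)$-admissible at every $T$. Together with Theorem 8, this proves the equivalence stated in Section 1.2.

### 3.3 Knowledge of the Horizon

We can now relax the assumption that the index knows nothing about the horizon, and determine how much it must know.

**Corollary 9 (The Price of an Uncertain Horizon).** For integers $1\le H_0\le H_1$,

$$\inf_{\mathcal A\in\mathcal L_{\rm Async}}\ \max_{H_0\le T\le H_1}\frac{W_T}{\sqrt T}\ =\ \Theta\Big(\sqrt{1+\log(H_1/H_0)}\Big),$$

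with constants that depend only on $K$.

*Proof.* Put $\rho=H_1/H_0$, and consider $\phi(s)=L\sqrt{\max\{s,H_0\}}$.

*Lower bound.* Let $L$ be the value of the maximum for some algorithm, so that $W_s\le\phi(s)$ for all $s\le H_1$. By Theorem 5, $(\star)$ holds at $T=H_1$ with $c=2^{-13}$. In particular $L\ge c$. Take $n=\lceil\sqrt{H_0H_1}\rceil\in[H_0,H_1]$. Then $n\ge\sqrt\rho$, $H_1/n\ge\sqrt\rho/2$ and $\Phi(n,H_1)\le2L/\sqrt n$. Hence

$$2L\ \ge\ c\,\min\Big\{\rho^{1/4},\ \sqrt{\log^+\big(c\rho^{1/4}/(2L)\big)}\Big\}.$$

For large $\rho$, either $L\ge\rho^{1/8}$ or the right side is $\Omega(\sqrt{\log\rho})$.

*Upper bound.* Take $L=\sqrt{1+\log\rho}$, $c=\frac14$ and $T\in[H_0,H_1]$. For $n>T/2$ the right side of $(\star)$ is zero. For $n\le T/2$, put $u=\max\{1,H_0/n\}$. By (6), $\Phi(n,T)\ge\frac14L\sqrt{u/n}$. The logarithm in $(\star)$ is at most $\log(T/n)\le\log(\rho u)\le L^2u$. So $\phi$ is $\frac14$-admissible at $T$, and Theorem 8 applies. ∎

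## 4 Horizon-Free Rates

We now consider a single algorithm as $T\to\infty$. Define

$$\Lambda(t)=1\ \ (1\le t\le e),\qquad\Lambda(t)=\log t\cdot\Lambda(\log t)\ \ (t>e),\qquad\Psi(t)=\int_1^t\frac{ds}{s\Lambda(s)}.$$

**Lemma 10.** The function $\Lambda$ is non-decreasing, and the following hold.

1. For $e\le s\le t$, we have $\Lambda(t)/\Lambda(s)\le(\log t/\log s)^2$. In particular, $\log t\le\Lambda(t)\le(\log t)^2$.
2. For $1\le s\le t$, we have $\log(t/s)/\Lambda(t)\le\Psi(t)-\Psi(s)\le\log(t/s)/\Lambda(s)$.
3. For $t\ge1$, we have $\Psi(e^t)=\Psi(t)+1$.
4. For fixed $C>0$, both $\Psi(Ct)-\Psi(t)$ and $\Psi(t^C)-\Psi(t)$ tend to $0$.

*Proof.* The function $\Lambda$ is continuous and piecewise smooth. The quantity $\lambda(t)=t\Lambda'(t)/\Lambda(t)$ vanishes on $(1,e)$, and satisfies $\lambda(t)=(1+\lambda(\log t))/\log t$ afterwards. So $0\le\lambda\le1$ on $(e,e^e)$, and by induction $0\le\lambda\le2/e$ beyond $e^e$. Thus $\Lambda$ is non-decreasing and $\Lambda(t)/t$ is non-increasing. Comparing $\Lambda(\log s)$ with $\Lambda(\log t)$ gives part 1.

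Part 2 follows from monotonicity, and part 3 from the substitution $s=e^u$. The first limit in part 4 follows from part 2. The second follows from the first and part 3. ∎

For $j\ge1$ and $r>1$, part 2 also gives

$$\sum_{i=1}^k\frac1{\Lambda(jr^i)}\ \le\ \frac{\Psi(jr^k)-\Psi(j)}{\log r}.\tag{11}$$

### 4.1 The Worst Case

For regret below $T/\log T$, condition $(\star)$ requires $\sum\phi(s)/s^2$ to gain a constant between $\log\log T$ and $T$. The function $\Psi$ gains exactly $2$ there, which suggests the rate $T^2\Psi'(T)=T/\Lambda(T)$. Define

$$\kappa_K=\inf_{\mathcal A\in\mathcal L_{\rm Async}}\ \limsup_{T\to\infty}\frac{W_T}{T/\Lambda(T)}.$$

Let $\kappa_K^{\rm ug}$ be the same infimum over uniformly good algorithms.

**Theorem 11 (The Optimal Worst-Case Rate).** For every $K\ge2$,

$$2^{-14}\le\kappa_K\le\tfrac12\log K,\qquad\kappa_K\le\kappa_K^{\rm ug}\le\log K.$$

As $K\to\infty$,

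$$\kappa_K=\tfrac12\log K-O(\log\log K),\qquad\kappa_K^{\rm ug}=\log K-O(\log\log K).$$

*Proof.* **1. Upper bound.** Fix $\beta>\frac12$ and use the penalty $h=\beta\Psi$. Put $k_1=6\log\log T$ and $k_2=(\log T)^6$. By Lemma 10,

$$h(T)-h(k_1)\to2\beta>1,\qquad h(T)-h(k_2)\to\beta>\tfrac12.$$

So for large $T$, the values $k\le k_1$ contribute nothing to $D$. A value $k\le k_2$ contributes only if $\mu^*-\hat\mu_{a^*,k}\ge\frac12$. Since $D\le1$, (8) gives

$$\mathbb E[D]\le e^{-k_1/2}+k_2^{-1/2}=2(\log T)^{-3}=o(1/\Lambda(T)).$$

The sum in (10) is at most $\beta\sum_bn_b\log(T/n_b)/\Lambda(n_b)$. Arms with $n_b<T/(\log T)^3$ contribute $o(T/\Lambda(T))$. For the others, $\Lambda(n_b)\ge(1-o(1))\Lambda(T)$ by Lemma 10. There are at most $K-1$ numbers $n_b/T$, and their sum is at most $1$. The entropy bound therefore gives $\sum_bn_b\log(T/n_b)\le T\log K$. All these estimates are uniform in $\nu$, so

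$$W_T\le(\beta\log K+o(1))\,T/\Lambda(T).$$

Letting $\beta\downarrow\frac12$ gives $\kappa_K\le\frac12\log K$.

**2. Uniform goodness.** Let $\beta>1$. Fix an instance, a suboptimal arm $b$ and $\alpha\in(0,1)$. For large $T$ we have $h(T)-h(T^\alpha)\le\Delta_b/3$. By (9), the event $n_b\ge T^\alpha$ then forces either $D\ge\Delta_b/3$, or $\hat\mu_{b,k}\ge\mu_b+\Delta_b/3$ for some $k\ge T^\alpha$.

Since $\beta>1$, the values $k\le5\Delta_b^{-2}\log T$ contribute nothing to $D$ for large $T$. By (8), each of the two events eventually has probability at most $1/T$. Hence $\mathbb E[N_b(T)]\le T^\alpha+3$ for large $T$. The algorithm is uniformly good, and $\kappa_K^{\rm ug}\le\log K$.

For the rest of the proof, consider any algorithm in $\mathcal L_{\rm Async}$ and any $\kappa$ such that

$$W_t<\kappa\,t/\Lambda(t)\quad\text{for all large }t.\tag{12}$$

**3. Lower bound for every $K$.** Apply Theorem 5 with $\phi(s)=W_s$ and $n=\lceil\frac12\log\log T\rceil$. Since $\Lambda(T)\ge\log T$, the minimum in $(\star)$ equals $1$ for large $T$. Thus

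$$2^{-13}\le\Phi(n,T)\le\kappa\big(\Psi(T)-\Psi(n)\big)\to2\kappa.$$

**4. A longer step for many arms.** Put $q=\lceil\log K\rceil$, $\gamma=1-1/q$ and $r=\lfloor(K-1)/(2q^2)\rfloor$. Take $K$ large enough that $q,r\ge2$. Let $n$ be large, and put $\Delta=\kappa/(\gamma^3\Lambda(rn))$. We claim that for any threshold and any $\mu\in[\Delta,1]$,

$$\mathbb P_\mu(\sigma_a\le rn)\ge\gamma\quad\Longrightarrow\quad\mathbb P_{\mu-\Delta}(\sigma_b\le n)\ge\gamma\ \text{ for some }b\ne a.\tag{13}$$

Suppose not. Give $a$ the mean $\mu$ and all other arms the mean $\mu-\Delta$. The number of $b\ne a$ with $\sigma_b>n$ is a sum of independent indicators, with expectation at least $(K-1)/q\ge4q$. By Chebyshev's inequality, it is at least $(K-1)/(2q)\ge qr$ with probability at least $\gamma$.

With probability at least $\gamma^2$ we therefore have both $\sigma_a\le rn$ and $\sum_{b\ne a}\sigma_b\ge t:=qrn$. On this event (1) gives $t-N_a(t)\ge\gamma t$. Hence $W_t\ge\Delta\gamma^3t\ge\kappa t/\Lambda(t)$, contrary to (12).

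**5. The coefficient.** Let $d=1$ if the algorithm is uniformly good, and $d=2$ otherwise. Suppose for contradiction that $d\kappa<\gamma^3\log r$. Choose $\varepsilon\in(0,\frac12)$ with $d\kappa/(\gamma^3\log r)<1-2\varepsilon$.

For a large integer $j$, let $m$ be the least number of the form $jr^k$, $k\ge0$, that is at least $\varepsilon^{-2j}$ when $d=1$, and at least $\exp(\varepsilon^{-2j})$ when $d=2$. By Lemma 10, $\Psi(m)-\Psi(j)\to d$ as $j\to\infty$. Anchor $\theta$ at $(1-2\varepsilon,m)$, and build a chain as in Theorem 5.

- Apply (4) with both counts equal to $m$ and with gap $8q\kappa/\Lambda(m)$. By (5) and (12), this gives a label $b$ with $\mathbb P(\sigma_b\le m)\ge\gamma$ at the lowered mean.
- Apply (13) $k$ times, which reduces the count from $m$ to $j$.
- If the resulting label is $a_0$, apply (3) with both counts equal to $j$ and with gap $8\kappa/\Lambda(j)$. This changes the label and leaves a probability of at least $\frac12$.

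By (11), the gaps sum to at most $d\kappa/(\gamma^3\log r)+o(1)$, which is below $1-2\varepsilon$ for large $j$. We obtain $b\ne a_0$ and $z\in[0,1]$ with $\mathbb P_z(\sigma_b\le j)\ge\frac12$.

Under the mean $1-\varepsilon$, every string of $j$ rewards has probability at least $\varepsilon^j$. So $\mathbb P_{1-\varepsilon}(\sigma_b\le j)\ge\varepsilon^j/2$. Let $\nu^{(b)}$ give $b$ the mean $1-\varepsilon$ and all other arms the mean $1-2\varepsilon$. By (3) and (5),

$$R_{2m}(\nu^{(b)})\ \ge\ R_{j+m}(\nu^{(b)})\ \ge\ \varepsilon^{j+1}m/4.$$

If $d=2$, this is at least $\varepsilon m/(4\sqrt{\log m})$, contrary to (12). If $d=1$, it is at least $\varepsilon\sqrt m/4$. Since there are only $K$ instances $\nu^{(b)}$, this contradicts uniform goodness.

Hence $d\kappa\ge\gamma^3\log r=\log K-O(\log\log K)$, which gives both remaining lower bounds. ∎

**Remark 12 (Why the limit superior is needed).** One algorithm can have regret $O(\sqrt T)$ along the whole sequence $T_i=2^{2^i}$. Let $\phi(s)=\sqrt{T_i}$, where $T_i$ is the least term with $T_i\ge s$, and take $T=T_i$ with $i\ge1$. By (6), $\Phi(n,T)\ge\frac14$ for $n\le T_{i-1}$, and $\Phi(n,T)\ge\sqrt T/(4n)$ for $T_{i-1}\le n\le T/2$. For $n>T/2$ and $c=\frac14$, the right side of $(\star)$ is zero. So $\phi$ is $\frac14$-admissible at $T_i$, and Theorem 8 gives $W_{T_i}\le32K\sqrt{T_i}$. By Theorem 11, the same algorithm has almost linear regret at infinitely many other horizons.

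### 4.2 A Random Instance

The hard instances above are chosen with knowledge of the algorithm. Under a prior, each step of the chain must use intervals of means instead of single means. A step of size $\delta$ then contributes $\delta^3$ to the regret per round: one factor for the gap, and one for each of two intervals. The resulting bound is tight.

**Theorem 13 (The Optimal Bayes Rate).** For every $K\ge2$,

$$0\ <\ \inf_{\mathcal A\in\mathcal L_{\rm Async}}\ \limsup_{T\to\infty}\frac{B_T}{T/\Lambda(T)^3}\ <\ \infty.$$

*Proof.* **1. Lower bound.** We restrict the means of arms $3,\dots,K$ to $[0,\frac14]$, an event of prior probability $\omega=4^{2-K}$. Suppose that $B_t\le2^{-20}\omega\,t/\Lambda(t)^3$ for all large $t$. With $\delta(n)=1/(64\Lambda(n))$, this gives

$$B_{2n}\le\tfrac12\,\omega\,n\,\delta(n)^3\quad\text{for all large }n.\tag{14}$$

For $a\in\{1,2\}$, call $(a,u,n)$ *early on average* if $\int_u^1\mathbb P_\mu(\sigma_a\le n)\,d\mu\ge\delta(n)$.

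For a large integer $j$, let $m$ be the least number $j2^k$ that is at least $\exp(16^j)$. Then $\Psi(m)-\Psi(j)\to2$. Anchor $\theta$ at $(Q,m)$, with $Q$ uniform on $[\frac58,\frac34]$.

Choose $b\in\{1,2\}$ such that $\chi=b$ has probability at least $\frac12$ given the restriction on the other arms. Integrate (4) over $\mu_{3-b}\in[\frac58,\frac34]$ and $\mu_b\in[\frac7{16},\frac9{16}]$. By (5),

$$B_{2m}\ \ge\ \frac{\omega m}{512}\int_{7/16}^{9/16}\mathbb P_\mu(\sigma_b>m)\,d\mu.$$

By (14), the integral tends to $0$. So $(b,\frac7{16},m)$ is early on average for large $j$.

Next let $(a,u,n)$ be early on average, with $n\ge j$. Put $\delta=\delta(n)$ and $b=3-a$, and assume $u-4\delta\ge\frac14$. Let $n'$ be an integer in $[n/2,n]$. Integrating (3) over $\mu_a\in[u,1]$ and $\mu_b\in J:=[u-4\delta,u-\delta]$ gives

$$B_{2n}\ \ge\ \tfrac12\,\omega\,n\,\delta^2\int_J\mathbb P_\mu(\sigma_b>n')\,d\mu.$$

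By (14), this integral is at most $\delta$. Since $J$ has length $3\delta$, and $2\delta\ge\delta(n')$ for large $j$, the triple $(b,u-4\delta,n')$ is early on average.

Use this step to halve the count from $m$ down to $j$. If the resulting label is $a_0$, use it once more with $n=n'=j$. By (11), $u$ falls by at most $\frac1{16}(2/\log2+o(1))<\frac3{16}$, so it stays above $\frac14$. We obtain $b=3-a_0$ and a mean $z$ with $\mathbb P_z(\sigma_b\le j)\ge\delta(j)$.

For $y\in[\frac{13}{16},\frac78]$, every string of $j$ rewards has probability at least $8^{-j}$. So $\mathbb P_y(\sigma_b\le j)\ge8^{-j}\delta(j)$. Integrate (3) over these means for $b$, and over $[\frac58,\frac34]$ for $a_0$. By (5),

$$B_{2m}\ \ge\ 16^{-3}\,\omega\,m\,8^{-j}\delta(j).$$

Since $\delta(m)\le1/\log m\le16^{-j}$, this contradicts (14) for large $j$.

**2. Upper bound.** Use the index $M_a(0)=\infty$ and

$$M_a(n)=\hat\mu_{a,n}+2\big\lfloor\hat\mu_{a,n}-4\Psi(n)\big\rfloor\qquad(n\ge1).$$

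It ranks arms first by the integer part, and then by the empirical mean.

Let $T$ be large, and put $\xi=(\log T)^{-7}$ and $k_0=(\log T)^{16}$. Let $E$ be the event that $|\hat\mu_{a,k}-\mu_a|<\xi$ for all arms $a$ and all $k\ge k_0$. By (8), the complement of $E$ contributes $o(1)$ to $B_T$. Arms with $\Delta_b\le2\xi$, or with $N_b(T)-1<\sqrt T$, contribute $o(T/\Lambda(T)^3)$.

On $E$, consider any other arm $b$, and put $n=N_b(T)-1$. Let $k\in[1,T]$ be the number of pulls of $a^*$ at the last pull of $b$. Since the index of $b$ is then maximal,

$$\lfloor\hat\mu_{b,n}-4\Psi(n)\rfloor\ \ge\ \lfloor\hat\mu_{a^*,k}-4\Psi(k)\rfloor.\tag{15}$$

Hence $\Psi(k)\ge\Psi(\sqrt T)-\frac12$. As $\Psi(\sqrt T)-\Psi(k_0)\to1$, we get $k\ge k_0$. On $E$ this implies $\hat\mu_{b,n}<\hat\mu_{a^*,k}$, so maximality forces (15) to be strict. There is therefore an integer $i$ with

$$\hat\mu_{a^*,k}-4\Psi(k)\ <\ i\ \le\ \hat\mu_{b,n}-4\Psi(n).$$

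With $y=i+4\Psi(T)$ and $w=4(\Psi(T)-\Psi(n))+\xi$, this gives

$$y-w\ \le\ \mu_b\ <\ \mu^*\ \le\ y+w.$$

Let $\ell\ge1$ be such that $2^{-\ell}T<n\le2^{1-\ell}T$. Since $\Lambda(n)\ge\Lambda(\sqrt T)\ge\Lambda(T)/4$, Lemma 10 gives $w\le w_\ell:=12\ell/\Lambda(T)$.

Thus $\mu_b$ is within $w_\ell$ of the deterministic set $4\Psi(T)+\mathbb Z$, and another mean is within $2w_\ell$ of $\mu_b$. This has prior probability at most $8Kw_\ell^2$. Moreover $N_b(T)\Delta_b\le2^{2-\ell}T\cdot2w_\ell$. Summing over $b$ and $\ell$,

$$B_T\ \le\ 64K^2\,T\sum_{\ell\ge1}2^{-\ell}w_\ell^3+o\big(T/\Lambda(T)^3\big)\ =\ O\big(T/\Lambda(T)^3\big).\qquad∎$$

## 5 Limitations and Future Work

Theorems 5 and 8 match up to a factor of order $K$. We have not found a form of $(\star)$ that is sharp uniformly in $K$. Theorem 11 identifies the coefficient only as $K\to\infty$, and the exact value of $\kappa_2$ remains open. Theorem 13 treats the uniform prior and gives no sharp coefficient.

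We assume deterministic tie-breaking, as in the definition of the class. Inequality (1) holds under any rule, but (2) uses the fact that a given tied set is always resolved in the same way. Rules that draw fresh randomness in every round are not covered by our lower bounds.

## 6 Concluding Remarks

The sub-polynomial regret of asynchronous local index algorithms depends on fixing the instance before the horizon. When the instance may vary with the horizon, the achievable bounds are exactly those satisfying $(\star)$, and a penalized empirical mean attains each of them.

This also measures the value of global information. Regret of order $\sqrt T$ is available to a frozen index exactly when the window of possible horizons has bounded ratio. With no bound on the horizon, the best rate is $T/\Lambda(T)$. Thompson Sampling is equally local and also ignores the horizon, yet it attains $O(\sqrt{T\log T})$ on Bernoulli arms for fixed $K$. In the worst case, redrawing the indices of idle arms is therefore worth a factor of $T^{1/2-o(1)}$.

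## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

C. W. Clenshaw and F. W. J. Olver. Beyond floating point. *Journal of the ACM*, 31(2), 1984.

R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2), 1979.

A. Gore and S. Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

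T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3), 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*, 2016.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. *Probability Theory and Related Fields*, 71, 1986.

H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5), 1952.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.
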